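# A Short Proof of the Regret Bound for LQ Adaptive Control Under Database Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the self-correcting linear quadratic controller of Chekan and Langbort, which learns from a database in which an attacker may shift $N$ stored states by at most $\Lambda$ each. We give a short, self-contained proof of its regret bound. The hardest step of the existing analysis is a subspace construction used to bound the state. We replace it with one determinant inequality, which also bounds the cumulative prediction error. For the same algorithm, the argument gives regret $\tilde O\big((1+\Lambda\sqrt N)\sqrt T+\Lambda^2N\big)$, which implies the original bound and removes the dimension from its exponent.

## 1 Introduction

A learning-based controller can be attacked through its memory. An adversary who edits stored measurements changes the identified model, and hence the feedback gain, without touching a sensor or an actuator. Chekan and Langbort [1] formalized this threat as a *database attack*. They countered it by enlarging the confidence sets in the optimistic algorithm of Abbasi-Yadkori and Szepesvári [2]. For a plant with $n$ states and $m$ inputs, subject to $N$ attacks of size $\Lambda$, their main theorem bounds the regret by

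$$
R_a=\tilde O\big((\Lambda\sqrt N)^p\sqrt T\big)\quad\text{with } p<2+2(n+m+1), \tag{1}
$$

where $\tilde O$ hides logarithmic factors.

The difficulty is that no stabilizing gain is known in advance, so the state must be shown to remain bounded while the controller learns. Two lines of earlier work bear on this point.

- In [2, Lemmas 17 and 18], a recursive construction of subspaces shows that the prediction error is controlled at all but $n+m$ instants. The appendix of [1] adapts this construction to poisoned data, and obtains a state bound of order $(\Lambda\sqrt N)^{n+m+1}$. Later attack-free analyses either build on the same state bound [3, 4] or avoid it by starting from an accurate model or a stabilizing gain [5, 6]. We know of no proof of (1) other than that of [1].

- In the bandit literature, large prediction errors are counted by following a determinant along a subsequence of the data. This device appears in the work of Russo and Van Roy on the eluder dimension [7] and in the elliptical potential count lemma [8, Exercise 19.3], [9]. In those results the regressors are bounded by assumption.

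Our observation is that the second device can also *prove* the regressors bounded. A product over $n+m+1$ instants is compared with a determinant of order $n+m$, and the spare factor bounds the state linearly in the confidence radius. Taken over all instants, the same inequality bounds the sum of the squared prediction errors. We keep from [2] the idea of setting aside $n+m$ exceptional instants and the outline of the regret decomposition. No lemma of [1] or [2] is assumed.

Section 2 recalls the control problem, and Section 3 describes the attack. Section 4 states the algorithm and proves the regret bound. The Appendix treats attackers who see one step ahead.

## 2 The learning-based LQR setting

The plant and its stage cost are

$$
x_{t+1}=\Theta_*^\top z_t+\omega_{t+1},\qquad z_t=\begin{pmatrix}x_t\\u_t\end{pmatrix},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t. \tag{2}
$$

Here $\Theta_*^\top=(A_*,B_*)$ is unknown, $Q\succ0$ and $R\succeq0$ are known, and $x_0$ is fixed. We put $d=n+m$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.

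For a model $\Theta^\top=(A,B)$, let $P=P(\Theta)\succ0$ be the solution of the Riccati equation and $K=K(\Theta)$ the optimal gain. They satisfy

$$
P=Q+K^\top RK+(A+BK)^\top P(A+BK). \tag{3}
$$

The optimal average cost is $J(\Theta)=\operatorname{Tr}P(\Theta)$, and $J^*=J(\Theta_*)$.

**Assumption 1.** $\Theta_*$ lies in a known set $S$ of controllable and observable models with $\|\Theta\|_F\le\vartheta$, and

$$
C:=\sup_{\Theta\in S}\|K(\Theta)\|<\infty,\qquad \rho:=\sup_{\Theta\in S}\|A+BK(\Theta)\|<1. \tag{4}
$$

Both bounds in (4) are used in [1, Section 2 and Appendix]. They do not follow from controllability and observability alone, so we list them as hypotheses, as in [2, 4].

**Assumption 2.** For some filtration $(\mathcal F_t)$, $z_t$ is $\mathcal F_t$-measurable, $\mathbb E[\omega_{t+1}\mid\mathcal F_t]=0$, $\mathbb E[\omega_{t+1}\omega_{t+1}^\top\mid\mathcal F_t]=I$, and

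$$
\mathbb E\big[e^{\gamma(\omega_{t+1})_j}\mid\mathcal F_t\big]\le e^{\gamma^2L^2/2}\qquad(\gamma\in\mathbb R,\ 1\le j\le n).
$$

As in the proofs of [1, 2], the quantity to be bounded with high probability is the regret along the trajectory,

$$
R_a=\sum_{t=1}^T(c_t-J^*).
$$

## 3 Database Attacks

The feedback law receives the true state $x_t$. The estimator sees each earlier state $x_s$, $1\le s<t$, as $\bar x_s=x_s+\eta_s$. We assume that $\|\eta_s\|\le\Lambda$ and that at most $N\ge1$ of $\eta_1,\dots,\eta_T$ are nonzero. The attack-free case is $\Lambda=0$. Set $\eta_0=0$, $\zeta_s=(\eta_s^\top,0)^\top$ and $\bar z_s=z_s+\zeta_s$.

The attacker may know the plant and react to the trajectory. As in [1, Lemma 1], $\bar z_s$ is $\mathcal F_s$-measurable. The Appendix shows how to dispense with this condition.

Let $Z_t$, $\bar Z_t$, $Y_t$ and $W_t$ have rows $z_s^\top$, $\bar z_s^\top$, $\zeta_s^\top$ and $\omega_{s+1}^\top$ for $0\le s<t$. Let $H_t$ have rows $\eta_1^\top,\dots,\eta_{t-1}^\top,0$. The stored regressors and responses are

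$$
\bar Z_t=Z_t+Y_t,\qquad \bar X_t=Z_t\Theta_*+W_t+H_t,\qquad\text{where } \|Y_t\|_F,\ \|H_t\|_F\le\Lambda\sqrt N. \tag{5}
$$

For a fixed $\lambda>0$, the least squares estimate is

$$
\hat\Theta_t=\bar V_t^{-1}\bar Z_t^\top\bar X_t,\qquad \bar V_t=\lambda I+\bar Z_t^\top\bar Z_t.
$$

We also write $\Pi_t=\bar V_t^{-1/2}\bar Z_t^\top$ and $\phi_t=\det(\bar V_t/\lambda)^{1/2}$. Note that $\|\Pi_t\|\le1$ and $\phi_t\ge1$.

## 4 Analysis of the Self-Correcting Algorithm

Fix $T\ge1$ and $\delta\in(0,1/3)$. The controller of [1] uses the confidence sets

$$
\mathcal C_t=\big\{\Theta:\ \|\bar V_t^{1/2}(\Theta-\hat\Theta_t)\|_F^2\le\beta_t\big\}.
$$

It updates its model at $t=0$ and whenever $\det\bar V_t>2\det\bar V_\tau$, where $\tau$ is the latest update time. At an update it selects $\tilde\Theta_t\in\mathcal C_t\cap S$, in an $\mathcal F_t$-measurable way, such that

$$
J(\tilde\Theta_t)\le\inf_{\Theta\in\mathcal C_t\cap S}J(\Theta)+1/\sqrt t. \tag{6}
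$$

At $t=0$ any point of $\mathcal C_0\cap S$ will do, and if the intersection is ever empty, any point of $S$ will do. Between updates $\tilde\Theta_t=\tilde\Theta_{t-1}$. The input is $u_t=K(\tilde\Theta_t)x_t$.

The updates divide $\{0,\dots,T\}$ into *epochs*. If $t$ lies in the epoch starting at $\tau$, the eigenvalues of $\bar V_\tau^{-1/2}\bar V_t\bar V_\tau^{-1/2}$ are at least $1$ and have product at most $2$. Hence

$$
\bar V_t\preceq2\bar V_\tau. \tag{7}
$$

The radius $\sqrt{\beta_t}$ in [1] is

$$
r_t=nL\sqrt{2\log(\phi_t/\delta)}+\sqrt\lambda\,\vartheta+\|\Pi_tH_t\|_F+\vartheta\|\Pi_tY_t\|_F,
$$

or a computable upper bound on it. By (5), one such bound is

$$
nL\sqrt{2\log(\phi_t/\delta)}+\sqrt\lambda\,\vartheta+(1+\vartheta)\Lambda\sqrt N. \tag{8}
$$

To treat these choices together, put

$$
X=\max_{0\le t\le T}\|x_t\|,\qquad \ell=\log\frac{T(2+\Lambda\sqrt N)}{\delta},
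$$

$$
b=\Lambda\sqrt N+\sqrt{\ell+\log(1+X)},\qquad b_0=\Lambda\sqrt N+\sqrt\ell.
$$

Thus $b\ge b_0\ge1$, and $b_0$ is deterministic. We allow any radius that satisfies, for a constant $\kappa_0$,

$$
r_t\le\sqrt{\beta_t}\le\kappa_0b\qquad(t\le T). \tag{9}
$$

We write $f\lesssim g$ if $f$ is at most a constant times $g$. The constant may depend on $n,m,Q,R,J^*,x_0,\vartheta,C,\rho,L,\lambda,\kappa_0$, but not on $T,\delta,\Lambda,N$ or the attack. Since $\|\bar z_s\|\le\sqrt{1+C^2}\,X+\Lambda$, we have

$$
\log\phi_t\le\frac d2\log\Big(1+\frac T\lambda\max_{s\le T}\|\bar z_s\|^2\Big)\lesssim\ell+\log(1+X)\qquad(t\le T). \tag{10}
$$

So both $r_t$ and (8) satisfy (9). The explicit upper bounds of [1] also do, with the coefficient $\sqrt d$ that their derivation gives for the attack term. (The coefficient is printed there as $\sqrt{d/\lambda}$, which is covered when $\lambda\le d$.)

We begin with two standard facts about the noise. Part (b) is the self-normalized bound of [10], whose short proof we recall.

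**Lemma 1.**

(a) $\mathbb E\big[\exp\big(\|\omega_{t+1}\|^2/(4nL^2)\big)\mid\mathcal F_t\big]\le\sqrt2$.

(b) For any adapted sequence $(\bar z_s)$, with probability at least $1-\delta$, we have $\|\Pi_tW_t\|_F^2\le2nL^2\log(n\phi_t/\delta)$ for all $t$.

*Proof.* (a) Let $w$ be a coordinate of $\omega_{t+1}$ and $g$ an independent standard normal variable. Then

$$
\mathbb E\big[e^{w^2/(4L^2)}\mid\mathcal F_t\big]=\mathbb E\big[e^{gw/(\sqrt2L)}\mid\mathcal F_t\big]\le\mathbb E\,e^{g^2/4}=\sqrt2.
$$

Average over the coordinates and use the convexity of the exponential.

(b) Let $w_t$ be the $j$th column of $W_t$. For each $q\in\mathbb R^d$, the process $\exp(q^\top\bar Z_t^\top w_t/L-\|\bar Z_tq\|^2/2)$ is a nonnegative supermartingale starting at $1$. So is its average over $q\sim\mathcal N(0,\lambda^{-1}I)$, which equals $\phi_t^{-1}\exp\big(\|\Pi_tw_t\|^2/(2L^2)\big)$. By Ville's maximal inequality, this average ever exceeds $n/\delta$ with probability at most $\delta/n$. Take a union bound and sum over $j$. ∎

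### 4.1 Confidence Set and Prediction Errors Under Attack

Let $\nu=2L\sqrt{n\ell}$. The good event $\mathcal E$ is that $\Theta_*\in\mathcal C_t$ for $0\le t\le T$ and $\|\omega_t\|\le\nu$ for $1\le t\le T$.

**Theorem 2.** $\mathbb P(\mathcal E)\ge1-2\delta$.

*Proof.* By (5),

$$
\bar V_t^{1/2}(\hat\Theta_t-\Theta_*)=\Pi_t(W_t+H_t-Y_t\Theta_*)-\lambda\bar V_t^{-1/2}\Theta_*. \tag{11}
$$

Since $\phi_t/\delta\ge2$, we have $\log(n\phi_t/\delta)\le n\log(\phi_t/\delta)$. So on the event of Lemma 1(b), the Frobenius norm of (11) is at most $r_t$. By Lemma 1(a) and Markov's inequality, $\mathbb P(\|\omega_t\|>\nu)\le\sqrt2e^{-\ell}\le\delta/T$. ∎

Let $\Delta_t=\Theta_*-\tilde\Theta_t$, and let $e_t=\Delta_t^\top z_t$ be the prediction error on the true trajectory. The next lemma is the central step.

**Lemma 3.** Let $\kappa=3\kappa_0+4\vartheta$. On $\mathcal E$, every set $\mathcal I\subseteq\{0,\dots,T\}$ satisfies

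$$
\prod_{t\in\mathcal I}\Big(1+\frac{\|e_t\|^2}{\kappa^2b^2}\Big)\le\Big(1+|\mathcal I|(1+C^2)\frac{X^2}{b^2}\Big)^d. \tag{12}
$$

*Proof.* Let $t$ lie in the epoch starting at $\tau$. Both $\Theta_*$ and $\tilde\Theta_t$ belong to $\mathcal C_\tau\cap S$. Hence $\|\Delta_t\|\le2\vartheta$ and, by (7), $\|\bar Z_t\Delta_t\|\le2\sqrt{2\beta_\tau}\le3\kappa_0b$. Define

$$
G_t=b^2I+\sum_{s\in\mathcal I,\ s<t}z_sz_s^\top\preceq b^2I+Z_t^\top Z_t.
$$

Since $Z_t=\bar Z_t-Y_t$ and $\|Y_t\|\le b$,

$$
\|G_t^{1/2}\Delta_t\|\le b\|\Delta_t\|+\|\bar Z_t\Delta_t\|+\|Y_t\Delta_t\|\le\kappa b.
$$

For $t\in\mathcal I$ it follows that

$$
1+\frac{\|e_t\|^2}{\kappa^2b^2}\le1+z_t^\top G_t^{-1}z_t=\frac{\det G_{t+1}}{\det G_t}.
$$

The product telescopes to $\det(G_{T+1}/b^2)$, which is at most the right side of (12). ∎

The lemma holds path by path, so $\mathcal I$ may depend on the whole trajectory.

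### 4.2 State and Regret Bounds for the Attacked System

We have $x_{t+1}=\tilde\Theta_t^\top z_t+e_t+\omega_{t+1}$, and $\|\tilde\Theta_t^\top z_t\|\le\rho\|x_t\|$ by (4). Thus, on $\mathcal E$,

$$
\|x_{t+1}\|\le\rho\|x_t\|+\|e_t\|+\nu\qquad(t<T). \tag{13}
$$

We first apply Lemma 3 to $d+1$ instants.

**Theorem 4.** On $\mathcal E$, $X\lesssim b\lesssim b_0$.

*Proof.* Let $h$ be the $(d+1)$st largest of $\|e_0\|,\dots,\|e_T\|$, with $h=0$ if $T<d$. Applying (12) to the instants of the $d+1$ largest errors gives

$$
h^{d+1}\lesssim b\,(X+b)^d.
$$

Let $M_t=\max\{(h+\nu)/(1-\rho),\|x_0\|,\dots,\|x_t\|\}$. If $\|e_t\|\le h$, then (13) gives $M_{t+1}=M_t$. There are at most $d$ other instants, and at each of them (2) gives $M_{t+1}\le(1+\vartheta\sqrt{1+C^2})M_t$. Hence $X\lesssim M_0\lesssim h+b$, and so

$$
(X+b)^{d+1}\lesssim h^{d+1}+b^{d+1}\lesssim b\,(X+b)^d.
$$

Dividing by $(X+b)^d$ yields $X\lesssim b$. Finally, $b\le b_0+\sqrt X\lesssim b_0+\sqrt b$, which forces $b\lesssim b_0$. ∎

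We next apply Lemma 3 to all instants.

**Lemma 5.** On $\mathcal E$, the number of epochs is $\lesssim\ell$, and

$$
\sum_{t=0}^T\|e_t\|^2\lesssim\ell\,b_0^2,\qquad\sum_{t=0}^T\|z_t\|^2\lesssim\ell\,(T+b_0^2).
$$

*Proof.* The determinant of $\bar V_t$ more than doubles from one update to the next, and $\log\phi_T\lesssim\ell$ by (10) and Theorem 4. This bounds the number of epochs.

By Theorem 4, $\|e_t\|\le2\vartheta\|z_t\|\lesssim b$. Also $y\lesssim\log(1+y)$ for bounded $y\ge0$. Taking logarithms in (12) with $\mathcal I=\{0,\dots,T\}$ therefore bounds the first sum.

For the second, (13) and Minkowski's inequality give

$$
(1-\rho)\Big(\sum_{t=0}^T\|x_t\|^2\Big)^{1/2}\le\|x_0\|+\Big(\sum_{t=0}^T\|e_t\|^2\Big)^{1/2}+\nu\sqrt T,
$$

and $\|z_t\|\lesssim\|x_t\|$. ∎

We now decompose the regret as in [2], after rescaling the Riccati matrices to a common trace. Put

$$
\alpha_t=\frac{J^*}{J(\tilde\Theta_t)},\qquad P_t=\alpha_tP(\tilde\Theta_t),\qquad v_t=\Theta_*^\top z_t,\qquad y_t=\tilde\Theta_t^\top z_t.
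$$

Then $\|P_t\|\le\operatorname{Tr}P_t=J^*$, and (3) gives $\alpha_tc_t=x_t^\top P_tx_t-y_t^\top P_ty_t$. Since $x_{t+1}=v_t+\omega_{t+1}$ and $v_t-y_t=e_t$, we obtain $R_a=R_1+R_2+R_3+R_4$, where

$$
\begin{aligned}
R_1&=\sum_{t=1}^T\big(2v_t^\top P_t\omega_{t+1}+\omega_{t+1}^\top P_t\omega_{t+1}-\operatorname{Tr}P_t\big),\\
R_2&=\sum_{t=1}^T\big(x_t^\top P_tx_t-x_{t+1}^\top P_tx_{t+1}\big),\\
R_3&=\sum_{t=1}^Te_t^\top P_t(v_t+y_t),\qquad\qquad R_4=\sum_{t=1}^T(1-\alpha_t)c_t.
\end{aligned}
$$

The term $R_4$ accounts for the tolerance in (6), which is refreshed only at updates.

**Lemma 6.** With probability at least $1-\delta$, $\mathbf 1_{\mathcal E}R_1\lesssim\ell\,b_0\sqrt T$.

*Proof.* We use the usual Bernstein argument. By Theorem 4, $X\le\kappa_1b_0$ on $\mathcal E$ for a constant $\kappa_1$. Let $\xi_t$ be the $t$th summand of $R_1$ multiplied by $\mathbf 1\{\|x_t\|\le\kappa_1b_0\}$. Then $R_1=\sum_t\xi_t$ on $\mathcal E$, and

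$$
\mathbb E[\xi_t\mid\mathcal F_t]=0,\qquad|\xi_t|\lesssim b_0(1+\|\omega_{t+1}\|^2).
$$

By Lemma 1(a), $\mathbb E[e^{|\xi_t|/\sigma}\mid\mathcal F_t]\le2$ for some deterministic $\sigma\lesssim b_0$. Comparing power series shows that $e^{y/\sqrt T}\le1+y/\sqrt T+(e^{|y|}-1)/T$. Hence

$$
\mathbb E\big[e^{\xi_t/(\sigma\sqrt T)}\mid\mathcal F_t\big]\le1+1/T,
$$

and so $\mathbb E\exp\big(\sum_t\xi_t/(\sigma\sqrt T)\big)\le e$. By Markov's inequality, $\sum_t\xi_t\le\sigma\sqrt T\log(e/\delta)$ with probability at least $1-\delta$. ∎

**Lemma 7.** On $\mathcal E$, $R_2+R_3+R_4\lesssim\ell\,(b_0\sqrt T+b_0^2)$.

*Proof.* Within an epoch $P_t$ is constant, so the terms of $R_2$ telescope to at most $J^*X^2$. Theorem 4 and Lemma 5 give $R_2\lesssim\ell b_0^2$.

By the Cauchy–Schwarz inequality and Lemma 5,

$$
R_3\lesssim\sum_t\|e_t\|\|z_t\|\lesssim\ell\,b_0\sqrt{T+b_0^2}.
$$

For $R_4$, consider an epoch $\{\tau,\dots,\tau'\}$ and let $U=\sum_{t=\tau}^{\tau'}\|z_t\|^2$. We always have $1-\alpha_t\le1$. If $\tau\ge1$, then (6) and $\Theta_*\in\mathcal C_\tau$ give $1-\alpha_t\le1/(J^*\sqrt\tau)$. Moreover, by (5), (7) and Theorem 4,

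$$
U\le\|z_{\tau'}\|^2+\|Z_{\tau'}\|_F^2\le\|z_{\tau'}\|^2+2\Lambda^2N+4\operatorname{Tr}\bar V_\tau\lesssim(1+\tau)b_0^2.
$$

Since $0\le c_t\lesssim\|z_t\|^2$, the epoch contributes $\lesssim U/\sqrt{1+\tau}\lesssim b_0\sqrt U$ to $R_4$. Summing over the epochs with the Cauchy–Schwarz inequality and Lemma 5 gives $R_4\lesssim\ell\,b_0\sqrt{T+b_0^2}$. ∎

The main result follows.

**Theorem 8.** Let Assumptions 1 and 2 hold, and let at most $N$ database attacks of size at most $\Lambda$ occur in $[1,T]$. With probability at least $1-3\delta$, the self-correcting algorithm satisfies

$$
R_a\lesssim\ell\Big[\big(\Lambda\sqrt N+\sqrt\ell\big)\sqrt T+\big(\Lambda\sqrt N+\sqrt\ell\big)^2\Big],\qquad \ell=\log\frac{T(2+\Lambda\sqrt N)}\delta.
$$

In particular, for $\Lambda\sqrt N$ bounded away from zero, (1) holds with $p=2$. If also $N=T$, then $R_a=\tilde O\big((\Lambda+\Lambda^2)T\big)$, which implies the bound $\tilde O(\Lambda^pT^{p+1/2})$ stated in [1].

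*Proof.* Combine Theorem 2 with Lemmas 6 and 7. The value $p=2$ follows from $b_0\sqrt T+b_0^2\le2b_0^2\sqrt T$. ∎

## 5 Conclusion

The regret analysis of the self-correcting controller rests on inequality (12). Applied to $n+m+1$ instants it bounds the state, and applied to all instants it bounds the prediction errors. The resulting regret is sublinear whenever $\Lambda^2N=o(T/\ell^2)$ and $\delta$ is fixed or inverse polynomial in $T$. Taking $\Lambda=0$ also gives a short proof of the $\tilde O(\sqrt T)$ bound of [2]. We have not tried to optimize the constants, which grow rapidly with the dimension, as they do in [1, 2].

## Appendix

The estimator first reads $\bar x_s$ at time $s+1$, so an attacker could choose $\eta_s$ after seeing $\omega_{s+1}$. Then $\bar z_s$ is only $\mathcal F_{s+1}$-measurable, and [1, Lemma 1] does not apply. Such an attacker is handled by giving the algorithm a looser value of $\Lambda$, which the model of [1] permits.

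**Theorem 9.** Suppose that $\eta_s$ is only $\mathcal F_{s+1}$-measurable. Then Theorem 8 holds for the radius (8), with $\Lambda+2\nu$ in place of $\Lambda$ in both the radius and the bound. For fixed $\Lambda>0$, this changes the order of the regret by logarithmic factors only.

*Proof.* Adaptedness of $\bar z_s$ was used only to bound $\Pi_tW_t$ in Theorem 2. There are at most $(T+1)^N$ sets $\mathcal A\subseteq\{1,\dots,T\}$ with $|\mathcal A|\le N$. For each of them, apply Lemma 1(b) at level $\delta(T+1)^{-N}$ to the adapted regressors $z_s\mathbf 1\{s\notin\mathcal A\}$. With probability at least $1-\delta$, all these bounds hold together.

Now let $\mathcal A$ be the set of instants actually attacked. The regularized Gram matrix of its regressors is $\preceq\bar V_t$. The attacked rows contribute at most $\nu\sqrt N$ to $\|\Pi_tW_t\|_F$ when $\max_{s\le T}\|\omega_s\|\le\nu$. Hence, for $t\le T$,

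$$
\|\Pi_tW_t\|_F\le L\sqrt{2n\log\frac{n\phi_t(T+1)^N}{\delta}}+\nu\sqrt N\le nL\sqrt{2\log(\phi_t/\delta)}+2\nu\sqrt N.
$$

The enlarged radius absorbs the last term. So Theorem 2 holds, and the rest of the proof is unchanged. ∎

Some enlargement is necessary for this stronger attacker. Take $n=m=1$ and $S=\{\Theta_*\}$ with $K=K(\Theta_*)\ne0$. Let the $\omega_t$ be independent random signs, and let $\eta_s=\Lambda\omega_{s+1}$ for all $s\ge1$. The vector $q=\Lambda^{-1}(1,-1/K)^\top$ satisfies $q^\top\bar z_0=0$ and $q^\top\bar z_s=\omega_{s+1}$ for $s\ge1$. Therefore

$$
\|\Pi_tW_t\|\ge\frac{q^\top\bar Z_t^\top W_t}{\|\bar V_t^{1/2}q\|}=\frac{t-1}{\sqrt{t-1+\lambda\|q\|^2}}.
$$

The norm of (11) is then at least $(1-(1+\vartheta)\Lambda)\sqrt t-O(1)$, whereas the radius of [1] is $O(\Lambda\sqrt t+\sqrt{\log t})$ for fixed $\delta$. If $\Lambda$ is small, $\mathcal C_t\cap S$ is empty for all large $t$, and the selection (6) cannot be made.
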